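\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}_{T^*}}

\title{A counting proof of identifiability for noisy tree structured\\ Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a Gaussian vector whose graphical model is a tree, and add independent noise of unknown variance to each coordinate. Katiyar, Hoffmann and Caramanis proved that the noisy covariance matrix determines the tree up to exchanges of leaves with their neighbors. Earlier proofs rebuild the tree from local tests, or quote a uniqueness theorem for latent trees. Is such a reconstruction needed? We show that it is not. Among tree structured covariance matrices with given off-diagonal entries, a node attains its least possible variance whenever it is internal. This inequality, a completion of squares and a count of internal nodes prove the full theorem. They also list every decomposition of the noisy matrix.
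\end{abstract}

\section{Introduction}
The graphical model of a Gaussian vector is the graph of non-zero entries of its precision matrix, so it can be read off once the covariance matrix is known. Independent measurement noise takes part of that knowledge away. The off-diagonal covariances survive, while each variance grows by an unknown amount.

For trees, Katiyar, Hoffmann and Caramanis \cite{khc} determined exactly what is lost. A leaf can trade places with a noisy neighbor undetected. Their main result, Theorem 2 of \cite{khc}, says that no other ambiguity arises, however large the noise.

Can this be proved without recovering the tree from the off-diagonal entries? Our approach is to study the missing diagonal. We write down an explicit family of diagonals that give trees, and show by counting that it omits none.

{\bf Contributions of this paper}.
\begin{itemize}
\setlength\itemsep{0em}
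\item The negative result of \cite{khc} (Theorem \ref{thm:neg}): one completion of squares produces all the exchanges at once.
\item The positive result of \cite{khc} (Theorem \ref{thm:pos}): a one-line comparison of variances and a count show that this construction is exhaustive. There is no additional hypothesis, and any of the noise variances may be zero.
\item Two by-products: a common proof of three results of \cite{khc} on side information (Corollary \ref{cor:side}), and a three-step $\mathcal{O}(n^2)$ algorithm (Section \ref{sec:alg}).
\end{itemize}
Appendices \ref{app:neg} and \ref{app:pos} contain the whole proof of both theorems. They assume only the Gaussian density and the Schur complement formula.

\subsection*{Related Work}
Without noise, the tree is found by the spanning tree algorithm of Chow and Liu \cite{cl}. With noise, the proof in \cite{khc} has three stages. It sorts all sets of four nodes into star and non-star shapes, derives from these the splits of the tree, and assembles the splits by two inductions. The exchanges are constructed separately by block matrix inversion. Tests on four nodes also underlie the later results for discrete models \cite{ksc,kbsc,tyt}. In \cite{zahin}, graphs with cycles are treated by locating the ancestors of triples of nodes.

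The shortest earlier argument that we know is that of Casanellas, Garrote-L\'opez and Zwiernik \cite{cgz}, which also covers many non-Gaussian models. They attach a noisy copy to every node, suppress the nodes of degree two, invoke the uniqueness of latent trees \cite{buneman,chang}, and translate the conclusion back to the original tree. The reconstruction is then done inside the quoted theorem. The proof below neither quotes nor reproves that theorem, and it uses no sets of four nodes, splits or latent trees.

Several of our ingredients are known. The product formula for correlations along a path is classical; see, e.g., \cite{choi}. The equality case of \eqref{eq:ratio} is used in \cite{khc}, whose Appendix A also removes the residual variance of a leaf. Removing it from all leaves, as our matrix $M$ does, is the canonical representation of Zhang et al.\ \cite{zhang} for causal models with measurement error. After taking logarithms, \eqref{eq:ratio} is the triangle inequality behind the limb length formula of phylogenetics \cite{cp} and the trimming of metric spaces \cite{turaev}. What we have not seen elsewhere is the counting argument of Appendix \ref{app:pos}, which deduces the positive result from the construction used for the negative one.

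\section{Problem Statement}
Call a positive definite matrix $\Sigma$ a \emph{tree covariance} if the pairs $i\neq j$ with $(\Sigma^{-1})_{ij}\neq 0$ are the edges of a tree on $\{1,\dots,n\}$. Let $X\sim\mathcal{N}(0,\Sigma^*)$, where $\Sigma^*$ is a tree covariance with tree $T^*$ and inverse $\Omega^*$. The observation is
\[
\Sigma^o=\Sigma^*+D^*,
\]
with $D^*$ diagonal and non-negative. A \emph{decomposition} is any expression $\Sigma^o=\Sigma'+D'$ in which $\Sigma'$ is a tree covariance and $D'$ is diagonal and non-negative. The problem is to find the trees of all decompositions. For $n\le 2$ there is only one tree, so we assume $n\ge 3$. Then no two leaves are adjacent.

\subsection*{Notation}
The leaves of $T^*$ form the set $\cL$, and its internal nodes form the set $\cI$. We put $\bar v=v$ for $v\in\cI$, and let $\bar v$ be the neighbor of $v$ for $v\in\cL$. The \emph{cluster} of $b\in\cI$ is $\{v:\bar v=b\}$. The $|\cI|$ clusters partition the nodes. For $S\subseteq\cL$ we write $N(S)=\{\bar a:a\in S\}$.

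\section{Identifiability Result}
If $S\subseteq\cL$ has at most one node in each cluster, let $T^S$ be $T^*$ with the labels $a$ and $\bar a$ exchanged for every $a\in S$. These trees make up the class $\cT$ of \cite{khc}.

Both theorems concern one family of matrices. Define
\[
\beta_a=-\frac{\Omega^*_{a\bar a}}{\Omega^*_{aa}},\quad t^*_a=\frac1{\Omega^*_{aa}}\quad(a\in\cL),
\qquad\qquad
\beta_b=1,\quad t^*_b=0\quad(b\in\cI).
\]
Every $\beta_v$ is non-zero. Let $M$ be the covariance matrix of the vector $(\beta_vX_{\bar v})_{v=1}^n$, and put
\[
\Sigma(t)=M+\diag(t),\qquad t\in\mathbb{R}^n .
\]
\begin{definition}
A vector $t$ is \textbf{admissible} if it is non-negative and has exactly one zero in each cluster. In that case we write $S(t)=\{a\in\cL:t_a=0\}$.
\end{definition}

\subsection{Identifiability Results without Side Information}
\begin{theorem}\label{thm:neg}
(Negative Result - Exchanges cannot be detected \cite{khc}) Let $S\subseteq\cL$ have at most one node in each cluster, and suppose that $D^*_{bb}>0$ for all $b\in N(S)$. Choose $0<c_b\le D^*_{bb}$ for these $b$, and set
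\begin{equation}\label{eq:dec}
\Sigma^S=\Sigma^*+\diag(\delta),\qquad D^S=D^*-\diag(\delta),\qquad
\delta_v=\begin{cases}
-1/\Omega^*_{vv}&\text{if }v\in S,\\
c_v&\text{if }v\in N(S),\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Then $\Sigma^o=\Sigma^S+D^S$ is a decomposition with tree $T^S$. In particular, all of $\cT$ occurs when every node of $N(\cL)$ is noisy.
\end{theorem}

Equation \eqref{eq:dec} combines Equations 1 and 2 of \cite{khc}.

\textit{Proof Outline.} For admissible $t$, each cluster holds one exact multiple of its variable $X_b$, and its other nodes hold noisy multiples. The exact one takes the place of $b$ in the tree, and the noisy ones are its leaves. The matrix $\Sigma^S$ is the case $t=t^*+\delta$. See Appendix \ref{app:neg}.

\begin{theorem}\label{thm:pos}
(Positive Result - Exchanges are the only ambiguity \cite{khc}) Let $\Sigma^o=\Sigma'+D'$ be any decomposition, and let $T'$ be its tree. Then $T'\in\cT$, and Equation \eqref{eq:dec} yields a decomposition with tree $T'$. More precisely, $\Sigma'=\Sigma(t)$ and $T'=T^{S(t)}$ for an admissible $t$, and $0<t_b\le D^*_{bb}$ for all $b\in N(S(t))$.
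\end{theorem}

\textit{Proof Outline.} We have $\Sigma'=\Sigma(t)$ for some real vector $t$, and we show that $t$ is admissible in three steps:
\begin{enumerate}[(i)]
\setlength\itemsep{0em}
\item Internal nodes have the least possible variance, so $t\ge0$ and $t$ vanishes at the internal nodes of $T'$.
\item Since $\Sigma'$ is positive definite, $t$ has at most one zero in each cluster.
\item Hence $T'$ has no more internal nodes than $T^*$. By symmetry it has equally many, so each cluster contains a zero.
\end{enumerate}
See Appendix \ref{app:pos}.

\subsection{Identifiability Results with Side Information}
Theorem \ref{thm:pos} describes the matrix $\Sigma'$ as well as its tree. This gives Theorems 3, 4 and 5 of \cite{khc} together.

\begin{corollary}\label{cor:side}
Let $\Sigma^o=\Sigma'+D'$ be a decomposition with tree $T'$, and let $\Omega'=(\Sigma')^{-1}$. Each of the following conditions forces $T'=T^*$.
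\begin{enumerate}[(i)]
\setlength\itemsep{0em}
\item $D'_{aa}<1/\Omega^*_{aa}$ for all $a\in\cL$.
\item In both $\Omega^*$ and $\Omega'$, the diagonal entry of every leaf of the corresponding tree exceeds the absolute value of the other non-zero entry in its row.
\item $\lambda_{\min}(\Sigma')>D^*_{bb}$ for all $b\in N(\cL)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $t$ from Theorem \ref{thm:pos}. If $T'\ne T^*$, there is some $a\in S(t)$; let $b=\bar a$. Then $D'_{aa}=D^*_{aa}+t^*_a-t_a\ge 1/\Omega^*_{aa}$, so (i) fails. The node $b$ is a leaf of $T'$, and the only term of the quadratic form \eqref{eq:form} that contains $y_b$ is $(y_b-y_a/\beta_a)^2/t_b$. Thus $|\Omega'_{ab}|/\Omega'_{bb}=\Omega^*_{aa}/|\Omega^*_{ab}|$, so (ii) fails. Finally, $\lambda_{\min}(\Sigma')\le1/\Omega'_{bb}=t_b\le D^*_{bb}$, so (iii) fails.
\end{proof}

\section{Examples and Illustrations}
Let $T^*$ be the chain $1-2-3-4$ with $\Sigma^*_{ij}=8\cdot2^{-|i-j|}$. The clusters are $\{1,2\}$ and $\{3,4\}$. Here $\beta_1=\beta_4=1/2$, $t^*=(6,0,0,6)$, and
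\[
\Sigma(t)=\begin{bmatrix}
2+t_1&4&2&1\\ 4&8+t_2&4&2\\ 2&4&8+t_3&4\\ 1&2&4&2+t_4
\end{bmatrix}.
\]
Let the noise be $D^*=\diag(0,1,0,0)$.

\subsection{Example for Theorem \ref{thm:neg}}
The choice $S=\{1\}$, $c_2=1$ gives $t=(0,1,0,6)$, $D^S=\diag(6,0,0,0)$ and
\[
\Sigma(t)^{-1}=\frac1{24}\begin{bmatrix}
112&-48&-4&0\\ -48&24&0&0\\ -4&0&5&-2\\ 0&0&-2&4
\end{bmatrix}.
\]
Its tree is the chain $2-1-3-4$.

\subsection{Example for Theorem \ref{thm:pos}}
In any decomposition, exactly one of $t_1,t_2$ and exactly one of $t_3,t_4$ is zero. Since $0\le t_3\le D^*_{33}=0$, the second zero is $t_3$. The only possible trees are therefore $1-2-3-4$ and $2-1-3-4$.

\section{Algorithm}\label{sec:alg}
Although the proofs need no algorithm, they suggest one. It takes $\Sigma^o$ and returns the clusters and one tree of $\cT$; permuting labels within clusters gives the others.
\begin{enumerate}
\setlength\itemsep{0em}
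\item Copy the off-diagonal entries of $M$ from $\Sigma^o$. For each $v$, fix any $i\ne v$ and compute
\[
M_{vv}=\max_{j\ne i,v}\,|\Sigma^o_{iv}\Sigma^o_{vj}/\Sigma^o_{ij}|.
\]
\item Put $u$ and $v$ in the same cluster when $M_{uv}^2=M_{uu}M_{vv}$.
\item Choose any admissible $t$, and return the maximum weight spanning tree for the absolute correlations of $\Sigma(t)$.
\end{enumerate}
For Step 1, take an admissible $s$ with $s_v=0$. Inequality \eqref{eq:ratio} for $\Sigma(s)$ bounds every ratio by $M_{vv}$. In the tree of $\Sigma(s)$ the node $v$ is internal, so it separates $i$ from some $j$, and this $j$ gives equality. Step 2 is correct because $\beta_uX_{\bar u}$ and $\beta_vX_{\bar v}$ are proportional exactly when $\bar u=\bar v$. Step 3 returns $T^{S(t)}$ because, by \eqref{eq:path}, each non-edge is strictly lighter than every edge on the path between its ends.

With Prim's algorithm in Step 3, the total is $\mathcal{O}(n^2)$ exact arithmetic operations, against $\mathcal{O}(n^3)$ in \cite{khc}. Step 1 is a form of the limb length formula \cite{cp}, and Step 3 is the Chow-Liu algorithm \cite{cl}. Quadratic time is classical for tree metrics \cite{wssb}.

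\begin{thebibliography}{99}
\bibitem{buneman} P. Buneman. The recovery of trees from measures of dissimilarity. In \emph{Mathematics in the Archaeological and Historical Sciences}, pages 387--395. Edinburgh University Press, 1971.
\bibitem{cgz} M. Casanellas, M. Garrote-L\'opez and P. Zwiernik. Robust estimation of tree structured models. arXiv:2102.05472, 2021.
\bibitem{chang} J. T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Mathematical Biosciences}, 137:51--73, 1996.
\bibitem{choi} M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky. Learning latent tree graphical models. \emph{Journal of Machine Learning Research}, 12:1771--1812, 2011.
\bibitem{cl} C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 14:462--467, 1968.
\bibitem{cp} P. Compeau and P. Pevzner. \emph{Bioinformatics Algorithms: An Active Learning Approach}, 2nd edition. Active Learning Publishers, 2015.
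\bibitem{kbsc} A. Katiyar, S. Basu, V. Shah and C. Caramanis. Recoverability landscape of tree structured Markov random fields under symmetric noise. arXiv:2102.08554, 2021.
\bibitem{khc} A. Katiyar, J. Hoffmann and C. Caramanis. Robust estimation of tree structured Gaussian graphical model. arXiv:1901.08770, 2019.
\bibitem{ksc} A. Katiyar, V. Shah and C. Caramanis. Robust estimation of tree structured Ising models. arXiv:2006.05601, 2020.
\bibitem{tyt} A. Tandon, A. H. J. Yuan and V. Y. F. Tan. SGA: A robust algorithm for partial recovery of tree-structured graphical models with noisy samples. arXiv:2101.08917, 2021.
\bibitem{turaev} V. Turaev. Trimming of finite metric spaces. arXiv:1612.06760, 2016.
\bibitem{wssb} M. S. Waterman, T. F. Smith, M. Singh and W. A. Beyer. Additive evolutionary trees. \emph{Journal of Theoretical Biology}, 64:199--213, 1977.
\bibitem{zahin} A. Zahin, R. Anguluri, L. Sankar, O. Kosut and G. Dasarathy. Robust model selection of Gaussian graphical models. arXiv:2211.05690, 2022.
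\bibitem{zhang} K. Zhang, M. Gong, J. Ramsey, K. Batmanghelich, P. Spirtes and C. Glymour. Causal discovery in the presence of measurement error: identifiability conditions. arXiv:1706.03768, 2017.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:neg}}\label{app:neg}
\begin{proposition}\label{prop:family}
We have $\Sigma^*=\Sigma(t^*)$. For every admissible $t$, the matrix $\Sigma(t)$ is a tree covariance with tree $T^{S(t)}$, and the internal nodes of this tree are the zeros of $t$.
\end{proposition}
\begin{proof}
Completing the square in each leaf variable gives
\[
x^T\Omega^*x=Q(x_\cI)+\sum_{a\in\cL}\frac{(x_a-\beta_ax_{\bar a})^2}{t^*_a},
\]
where $Q$ is a quadratic form whose cross terms are $2\Omega^*_{bb'}x_bx_{b'}$, one for each edge $bb'$ of $T^*$ inside $\cI$. So $X_\cI$ has density proportional to $e^{-Q/2}$, and the residuals $X_a-\beta_aX_{\bar a}$ are independent of each other and of $X_\cI$, with variances $t^*_a$. Hence $\Sigma^*=\Sigma(t^*)$.

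Let $t$ be admissible, and let $r(b)$ be its zero in the cluster of $b$. Then $\Sigma(t)$ is the covariance matrix of $Y_v=\beta_vX_{\bar v}+\sqrt{t_v}\,\xi_v$, where $\xi$ is a standard Gaussian vector independent of $X$. We have $Y_{r(b)}=\beta_{r(b)}X_b$, and every other coordinate carries independent noise of positive variance. So $Y$ has a density, $\Sigma(t)$ is positive definite, and the exponent of the density gives
\begin{equation}\label{eq:form}
y^T\Sigma(t)^{-1}y=Q(x_\cI)+\sum_{v:\,t_v>0}\frac{(y_v-\beta_vx_{\bar v})^2}{t_v},
\qquad\text{where } x_b=\frac{y_{r(b)}}{\beta_{r(b)}}.
\end{equation}
The cross terms from $Q$ join $r(b)$ to $r(b')$ for each edge $bb'$ inside $\cI$. Those from the sum join each $r(b)$ to the rest of its cluster. No pair occurs twice, so nothing cancels. The graph is therefore $T^*$ with $b$ and $r(b)$ exchanged for every $b\in\cI$. This is $T^{S(t)}$, and its internal nodes are the $r(b)$.
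\end{proof}

For $\delta$ as in \eqref{eq:dec}, the vector $t=t^*+\delta$ vanishes on $S\cup(\cI\setminus N(S))$ and is positive elsewhere. Thus $t$ is admissible with $S(t)=S$, and $\Sigma^S=\Sigma(t)$ has tree $T^S$. The bounds $c_b\le D^*_{bb}$ make $D^S$ non-negative. This proves Theorem \ref{thm:neg}.\qed

\section{Proof of Theorem \ref{thm:pos}}\label{app:pos}
The first lemma is standard; we include its proof for completeness.

\begin{lemma}\label{lem:ratio}
Let $\Sigma$ be a tree covariance and let $i,v,j$ be distinct nodes. Then $\Sigma_{ij}\ne0$ and
\begin{equation}\label{eq:ratio}
|\Sigma_{iv}\Sigma_{vj}/\Sigma_{ij}|\le\Sigma_{vv},
\end{equation}
with equality if $v$ lies on the path from $i$ to $j$.
\end{lemma}
\begin{proof}
Write $\rho_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Deleting row and column $v$ from $\Sigma^{-1}$ leaves a block diagonal matrix, with one block for each component of the tree minus $v$. By the Schur complement formula, its inverse has entries $\Sigma_{ij}-\Sigma_{iv}\Sigma_{vj}/\Sigma_{vv}$. So $\rho_{ij}=\rho_{iv}\rho_{vj}$ whenever $v$ separates $i$ from $j$, and therefore
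\begin{equation}\label{eq:path}
\rho_{ij}=\prod_{e\,\in\,\mathrm{path}(i,j)}\rho_e .
\end{equation}
Every edge $e$ has $|\rho_e|<1$ by positive definiteness. Also $\rho_e\ne0$, since otherwise $\Sigma$, and with it $\Sigma^{-1}$, would be block diagonal with respect to the two sides of $e$. For arbitrary $v$, each edge of the path from $i$ to $j$ lies on the path from $i$ to $v$ or on the path from $v$ to $j$. Hence $|\rho_{iv}\rho_{vj}|\le|\rho_{ij}|$, which is \eqref{eq:ratio}.
\end{proof}

\begin{lemma}\label{lem:least}
Let $A$ and $B$ be tree covariances that agree off the diagonal. If $v$ is internal in the tree of $A$, then $A_{vv}\le B_{vv}$.
\end{lemma}
\begin{proof}
Take two neighbors $i,j$ of $v$ in the tree of $A$. By Lemma \ref{lem:ratio},
\[
A_{vv}=|A_{iv}A_{vj}/A_{ij}|=|B_{iv}B_{vj}/B_{ij}|\le B_{vv}.\qedhere
\]
\end{proof}

Now let $\Sigma'$ be any tree covariance that agrees with $\Sigma^*$ off the diagonal. Let $T'$ be its tree and $\cI'$ the set of internal nodes of $T'$. Since $\Sigma^*=\Sigma(t^*)$, we have $\Sigma'=\Sigma(t)$ for some $t\in\mathbb{R}^n$.

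\medskip\noindent
\textit{Part (i) - $t$ is non-negative and vanishes on $\cI'$.} Given a node $v$, choose an admissible $s$ with $s_v=0$. By Proposition \ref{prop:family}, $v$ is internal in the tree of $\Sigma(s)$. Lemma \ref{lem:least} with $(A,B)=(\Sigma(s),\Sigma')$ gives $t_v\ge0$. If $v\in\cI'$, the same lemma with $(A,B)=(\Sigma',\Sigma(s))$ gives $t_v\le0$.

\medskip\noindent
\textit{Part (ii) - $t$ has at most one zero in each cluster.} Suppose that $t_u=t_v=0$ for distinct $u,v$ in the cluster of $b$. The principal submatrix of $\Sigma'$ on $\{u,v\}$ is then the covariance matrix of $(\beta_uX_b,\beta_vX_b)$. It is singular, which contradicts positive definiteness.

\medskip\noindent
\textit{Part (iii) - $t$ has a zero in every cluster.} There are $|\cI|$ clusters, so parts (i) and (ii) give
\[
|\cI'|\;\le\;\#\{v:t_v=0\}\;\le\;|\cI| .
\]
To obtain $|\cI'|\le|\cI|$ we assumed only that $\Sigma^*$ and $\Sigma'$ are tree covariances that agree off the diagonal. This assumption is symmetric in the two matrices, so $|\cI|\le|\cI'|$ as well. Thus $t$ has exactly $|\cI|$ zeros, and by part (ii) there is one in each cluster.

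\medskip
So $t$ is admissible, and Proposition \ref{prop:family} gives $T'=T^{S(t)}\in\cT$. This applies to every decomposition $\Sigma^o=\Sigma'+D'$. If $b\in N(S(t))$, the zero of $t$ in the cluster of $b$ is not at $b$, and so
\[
0<t_b=\Sigma'_{bb}-\Sigma^*_{bb}=D^*_{bb}-D'_{bb}\le D^*_{bb}.
\]
Theorem \ref{thm:neg} therefore applies to $S(t)$, and Equation \eqref{eq:dec} yields a decomposition with tree $T'$.\qed

\end{document}
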